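# Sharp temperature thresholds for the ODE approach to multiple choice polynomial programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ODE approach of Shao and Wu to multiple choice polynomial programming yields a local optimum whenever its equilibrium is close enough to a certain finite set. We determine how low the temperature must be for a local optimum to be obtained from almost every initial point, with no closeness or genericity assumption. For integer coefficients, a quadratic objective with boundedly many choices per block needs only a polynomially small temperature. An exponentially small temperature suffices for cubic objectives, and a doubly exponentially small one suffices in every higher degree. Instances with two choices per block show that each of these scales is necessary. For unweighted MAX-CUT with maximum degree $\Delta$, the worst-case threshold is $\Theta(1/\Delta)$.

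## 1 Introduction

Multiple choice polynomial programming (MCPP) is the problem
$$
\min_{x\in\{0,1\}^n} f(x)\quad\text{s.t.}\quad \sum_{a\in I_j}x_a=1,\quad j=1,\dots,m, \tag{1.1}
$$
where the blocks $I_1,\dots,I_m$ partition $[n]$ and have sizes between $2$ and $d:=\max_j|I_j|$. Without loss of generality, each monomial of the polynomial $f$ contains at most one variable from each block. Write $\Phi_a=\partial f/\partial x_a$. Shao and Wu [1] solve (1.1) approximately by integrating
$$
\frac{\mathrm dy_a}{\mathrm dt}=-y_a+\sigma_a(y),\qquad 
\sigma_a(y)=\frac{e^{-\Phi_a(y)/T}}{\sum_{b\in I_j}e^{-\Phi_b(y)/T}},\qquad a\in I_j, \tag{1.2}
$$
on the product of simplices $\mathcal Y$, at a temperature $T>0$. The equilibrium $\bar y$ is then rounded to the finite set $\bar{\mathcal X}\subset\mathcal Y$ of points whose blocks are uniform on their supports.

Their main theoretical result [1, Proposition 3.3] is conditional. Let $L$ be the largest $\ell^\infty$-Lipschitz constant of the $\Phi_a$ on $[0,1]^n$. Let $\mathsf g\in(0,\infty]$ be the least nonzero value of $|\Phi_a-\Phi_b|$ on $\bar{\mathcal X}$ for $a,b$ in a common block. Suppose that $\hat y\in\bar{\mathcal X}$ and $\varepsilon=\|\bar y-\hat y\|_\infty$ satisfy
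$$
d\varepsilon<\frac12,\qquad \frac{\varepsilon}{\ln(1/(d\varepsilon)-1)}<\frac{T}{2L},\qquad T\ln\frac{1+d\varepsilon}{1-d\varepsilon}+2L\varepsilon<\mathsf g. \tag{1.3}
$$
Then $\hat y$ has the *hardmax property*: in each block, its support is exactly the set of minimizers of $\Phi_a(\hat y)$. In particular, $\hat y$ is a local optimum. Whether cooling makes $\varepsilon$ small is left open in [1, Remark 3.4].

The equilibria of Eq. (1.2) also appear in mean-field annealing [2]. In game theory they are the logit equilibria of a potential game, whose limits as $T\to0$ are Nash equilibria [3]. For two choices per block, Vidyasagar [4] proved that a related analog network finds local minima at high gain once a generic bias is added. Swenson and Poor [5] proved that, in almost all two-action potential games, the stable logit equilibria approach pure Nash equilibria. These results are asymptotic, and genericity excludes the ties that are common in integer instances. Recent work gives spectral thresholds on the high-temperature side [6], and a different relaxation that preserves the local minima of Ising problems [7]. For trembling-hand perturbations of games, a doubly exponentially small perturbation is known to be sufficient [8], and it can be necessary even in three-player potential games [9].

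We replace Eq. (1.3) by a condition on $T$ alone. Throughout, $f$ has degree at most $D$ and integer coefficients of modulus at most $W$, where $W$ is a positive integer. Rational coefficients are covered by rescaling $f$ and $T$ together. Put $\Lambda=\operatorname{lcm}(1,\dots,d)$. For $D=2$, let $\Delta\ge1$ bound the number of quadratic monomials containing any one variable. The results are summarized below, where $C,c>0$ are absolute constants.

| Degree | Temperatures at which almost every trajectory yields a local optimum | Failure on an open set of initial points, with $d=2$ |
|---|---|---|
| $D=2$ | $T\le 1/(64\Lambda d^2W^2\Delta)$ | at $T=4/(\Delta+3)$, with $W=1$ |
| $D=3$ | $T\le (nW)^{-Cn}$ | at some $T\le W^{-cn}$, if $W\ge384$ |
| $D\ge4$ | $T\le (2W)^{-D^{Cn}}$ | at some $T\le W^{-2^{cn}}$, if $W\ge2^n$ |

The middle column holds for every instance, and the last column refers to families of instances of unbounded size. For $D=2$ we also obtain the error bound $\varepsilon\le 8d^2WT$, which does not depend on $n$ or $\Delta$. The quadratic guarantee cannot be reached by verifying Eq. (1.3): we give MAX-CUT instances on which Eq. (1.3) fails down to $T=e^{-\Omega(\Delta)}$.

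Section 2 reduces the dynamics to stable equilibria, and Section 3 proves the guarantees. Section 4 treats MAX-$k$-CUT, including the quadratic examples. Section 5 constructs the cubic and quartic examples, and Section 6 discusses what remains open.

## 2 The ODE approach: Descent of a free energy

The facts in this section are standard. Let $V$ be the space of vectors whose entries sum to zero in every block. The free energy
$$F(y)=f(y)+T\sum_a y_a\ln y_a$$
is a Lyapunov function for Eq. (1.2) [10]. At an equilibrium $\bar y$, its Hessian is
$$
Q(u,v)=u^\top\nabla^2f(\bar y)\,v+T\sum_a\frac{u_av_a}{\bar y_a},\qquad u,v\in V. \tag{2.1}
$$
We call $\bar y$ *stable* if $Q$ is positive semidefinite, and *strictly stable* if $Q$ is positive definite.

We use two published results. The first is the Łojasiewicz inequality [11]: if $G$ is real analytic near $u^0$, then for some $\vartheta\in(0,1)$ and $C_G>0$,
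$$
|G(u)-G(u^0)|^{\vartheta}\le C_G\|\nabla G(u)\|_2\quad\text{near }u^0. \tag{2.2}
$$
The second is [12, Theorem 2]. For a $C^1$ self-map of a manifold with everywhere invertible differential, only a null set of points converge under iteration to fixed points having an eigenvalue of modulus greater than $1$.

**Proposition 2.1.** *For every $T>0$, each trajectory of Eq. (1.2) in $\mathcal Y$ converges to an equilibrium. The limit is stable for almost every initial point. A strictly stable equilibrium attracts a neighborhood of itself.*

*Proof.* On $\mathcal Y$ we have $\sigma_a\ge\kappa$ for some $\kappa>0$. Hence $y(t)\in\mathcal Y$, and $y_a(t)\ge\kappa/2$ for $t\ge1$. The gradient $\nabla_VF$ is the projection of $T(\ln y-\ln\sigma)$ onto $V$. For $t\ge 1$, therefore,
$$
-\dot F=T\sum_a(\sigma_a-y_a)(\ln\sigma_a-\ln y_a)\ge T\|\dot y\|_2^2\ge\frac\kappa2\|\nabla_VF\|_2\|\dot y\|_2 .
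$$
Let $\bar y$ be an accumulation point, so that $F(y(t))$ decreases to $F(\bar y)$. If this value is attained, the trajectory is constant from then on. Otherwise, near $\bar y$, Eq. (2.2) bounds $\|\dot y\|_2$ by a constant times $-\frac{\mathrm d}{\mathrm dt}(F-F(\bar y))^{1-\vartheta}$. Once the trajectory is close enough to $\bar y$, it thus stays near $\bar y$ and has finite length. So it converges to $\bar y$, which must be an equilibrium.

Let $\mathcal J$ be the Jacobian of Eq. (1.2) at $\bar y$ on $V$, and put $\langle u,v\rangle=\sum_a u_av_a/\bar y_a$. Differentiating $\sigma$ gives $\langle u,\mathcal Jv\rangle=-Q(u,v)/T$. Thus $\mathcal J$ is self-adjoint. Its eigenvalues are negative if $\bar y$ is strictly stable, and one is positive if $\bar y$ is not stable. The vector field is smooth with linear growth, so its time-one map is a diffeomorphism of the affine hull of $\mathcal Y$. Applying [12, Theorem 2] to this map completes the proof. ∎

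**Example 2.2.** Let $d=2$. Describe block $j$ by its first entry $w_j$, and write $f=\varphi(w)$ on $\mathcal Y$. The equilibrium equation and the matrix of $Q$ become
$$
\frac{w_j}{1-w_j}=e^{-\partial_j\varphi/T},\qquad \nabla^2\varphi+T\operatorname{diag}\frac1{w_j(1-w_j)}. \tag{2.3}
$$
If instead $f=\varphi(z)$, where $z_j\in[-1,1]$ is the difference of the two entries, they become
$$
z_j=-\tanh(\partial_j\varphi/T),\qquad \nabla^2\varphi+T\operatorname{diag}\frac1{1-z_j^2}. \tag{2.4}
$$

## 3 Numerical analysis

An equilibrium that is far from $\bar{\mathcal X}$ has two sizeable and clearly different entries in one block. The corresponding difference $\Phi_a-\Phi_b$ is then of exact order $T$, while stability forces a weighted gradient of this difference to be $O(T)$. We show that an integer polynomial cannot behave in this way when $T$ is too small.

**Definition 3.1 (local optimality and threshold).** Following [1], a point $\hat y\in\bar{\mathcal X}$ is a *local optimum* if no change of a single block within $\bar{\mathcal X}$ decreases $f$. Equivalently, every index in the support of $\hat y$ minimizes $\Phi_a(\hat y)$ in its block.

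The *threshold* $T_*(f)$ is the supremum of the numbers $T_0\ge0$ with the following property: for every $T\in(0,T_0)$, the limit of almost every trajectory lies within $\ell^\infty$-distance $1/(4d^2)$ of a local optimum.

This accuracy suffices for the rounding procedure of [1, Section 4.3]. In each block, that procedure rounds the reciprocal of the largest entry to the nearest integer and keeps that many of the largest entries. If a block of $\hat y$ has support size $r$ and $\varepsilon\le1/(4d^2)$, the reciprocal differs from $r$ by at most $r^2\varepsilon/(1-r\varepsilon)<1/2$. Hence the procedure returns $\hat y$.

The first step in the proof of [1, Proposition 3.3] already shows that local optimality does not need the middle condition of Eq. (1.3).

**Proposition 3.2.** *Let $\bar y$ be an equilibrium, $\hat y\in\bar{\mathcal X}$ and $\varepsilon=\|\bar y-\hat y\|_\infty$. If $d\varepsilon<1$ and the last inequality of Eq. (1.3) holds, then $\hat y$ is a local optimum. In particular, this is so if $\varepsilon\le1/(4d^2)$ and $T+2L\varepsilon\le\mathsf g$.*

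*Proof.* Consider a block in which $\hat y$ has support size $r$. For $a$ in that support and any $b$ in the block,
$$
\Phi_a(\hat y)-\Phi_b(\hat y)\le T\ln\frac{\bar y_b}{\bar y_a}+2L\varepsilon\le T\ln\frac{1+r\varepsilon}{1-r\varepsilon}+2L\varepsilon<\mathsf g .
$$
By the definition of $\mathsf g$, the left side is at most $0$. For the last claim, $d\varepsilon\le1/8$ makes the logarithm in Eq. (1.3) at most $\ln(9/7)<1$. ∎

We need some notation. Fix a stable equilibrium $\bar y$. In each block choose a *leader* $o_j$ with the largest entry, and write $o(a)=o_j$ for $a\in I_j$. Eliminating the leaders by the constraints turns $f$ into a multilinear integer polynomial $p$ in the remaining variables. For a nonleader $a$, put $h_a=\partial_ap$. At the equilibrium,
$$
h_a=\Phi_a-\Phi_{o(a)}=T\ln(\bar y_{o(a)}/\bar y_a)\ge0. \tag{3.1}
$$
A vector of $V$ is determined by its nonleader entries. With $b$ ranging over nonleaders,
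$$
Q(v,v)=v^\top\nabla^2p\,v+T\sum_b\frac{v_b^2}{\bar y_b}+T\sum_j\frac1{\bar y_{o_j}}\Big(\sum_{b\in I_j}v_b\Big)^2. \tag{3.2}
$$
If $a,b$ share a block, then $\partial_bh_a=0$. In particular, $Q(e_a,e_a)\le2T/\bar y_a$. If they do not, then $Q(e_a,e_b)=\partial_bh_a$. The Cauchy–Schwarz inequality for $Q$ gives
$$
\bar y_a\bar y_b\,(\partial_bh_a)^2\le4T^2\quad\text{for all nonleaders }a,b. \tag{3.3}
$$
This is a positive-temperature counterpart of the weak stability property found for replicator dynamics by Kleinberg, Piliouras and Tardos [13].

Call $\bar y$ *$\eta$-separated* if every nonleader $a$ has $\bar y_a\le\eta$ or $\bar y_{o(a)}-\bar y_a\le\eta$. In that case
$$
\operatorname{dist}_\infty(\bar y,\bar{\mathcal X})\le d\eta. \tag{3.4}
$$
Indeed, in each block take as support the leader and all indices with $\bar y_a>\eta$, say $r$ indices in total. These entries are within $\eta$ of one another, and their mean is within $(d-r)\eta/r$ of $1/r$. All other entries are at most $\eta$.

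**Proposition 3.3.** *If $D=2$, then for every $T>0$ and every stable equilibrium $\bar y$,*
$$\operatorname{dist}_\infty(\bar y,\bar{\mathcal X})\le8d^2WT.$$

*Proof.* We show that $\bar y$ is $\eta$-separated for $\eta=8dWT$. Let $a$ be a nonleader with $\bar y_a>\eta$. Then $T\le T/\bar y_a<1/(16W)$. Write
$$h_a=c_a+\sum_bJ_{ab}\bar y_b,\qquad J=\nabla^2p,$$
where $c_a$ and $J_{ab}$ are integers and $|J_{ab}|\le4W$.

Put $E=\sum_b|J_{ab}|\bar y_b$ and $v_b=\operatorname{sgn}(J_{ab})\bar y_b$. The vector $v$ vanishes on the block of $a$, so $Q(e_a,v)=E$. Integrality gives $\|v\|_1\le E$. Also $|\sum_{b\in I_j}v_b|\le(d-1)\bar y_{o_j}$, so Eq. (3.2) yields $Q(v,v)\le4WE^2+dTE$. By Cauchy–Schwarz,
$$
E^2\le\frac{2T}{\bar y_a}\,(4WE^2+dTE)\le\frac{E^2}2+\frac{2dT^2}{\bar y_a}E .
$$
Hence $E\le4dT^2/\bar y_a\le T/2$.

By Eq. (3.1), $0\le h_a\le T/\bar y_a<1/16$. Thus $|c_a|\le h_a+E<1$, which forces $c_a=0$. It follows that $h_a/T\le4dT/\bar y_a\le1/2$, and therefore
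$$
\bar y_{o(a)}-\bar y_a=\bar y_a(e^{h_a/T}-1)\le2\bar y_ah_a/T\le8dT\le\eta .
$$
Eq. (3.4) finishes the proof. ∎

For higher degrees, we bound from below the positive values that a polynomial can take where its weighted gradient is small. Let $\|h\|_1$ denote the sum of the moduli of the coefficients of $h$.

**Proposition 3.4.** *Let $H\ge n\ge2$, $M\ge1$ and $D\ge3$ be integers. Let $h$ be an integer polynomial of degree less than $D$ in at most $n$ variables, with $\|h\|_1\le H$. Suppose that a point $\xi$ of the unit cube satisfies*
$$
h(\xi)>0,\qquad \xi_b\,(\partial_bh(\xi))^2\le Mh(\xi)^2\quad\text{for all }b. \tag{3.5}
$$

1. *If $D=3$, then $h(\xi)\ge(2H)^{-6n-9}M^{-2}$.*
2. *In general, $h(\xi)\ge(HM)^{-D^{O(n)}}$, with an absolute implied constant.*

*Proof.* (1) Put $G=(2H)^n$ and $Z=(2H)^{2n+3}\ge2n^2HG^2$. Suppose that $\theta:=h(\xi)<Z^{-3}M^{-2}$. Then $\delta:=(M\theta^2)^{1/3}$ satisfies
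$$
\delta<Z^{-2},\qquad Z\delta^2=\theta\,(Z^3M^2\theta)^{1/3}<\theta. \tag{3.6}
$$
Let $B=\{b:\xi_b\le\delta\}$. By Eq. (3.5), $|\partial_bh(\xi)|\le\delta$ for $b\notin B$. So $\xi$ has residuals of modulus at most $\delta$ in the integer linear system
$$
u_b=0\quad(b\in B),\qquad \partial_bh(u)=0\quad(b\notin B). \tag{3.7}
$$
Every row of its matrix $A$ has $\ell^1$-norm at most $2H$, so all minors have modulus at most $G$. Choose a nonsingular submatrix $A_{IJ}$ of size $\operatorname{rank}A$, and put $\kappa=|\det A_{IJ}|\in[1,G]$. The empty determinant is $1$.

First, the equations indexed by $I$ imply the others. By Cramer's rule, any row of $A$ is a combination of the rows in $I$, with coefficients in $\kappa^{-1}\mathbb Z$ of modulus at most $G$. Subtracting the same combination of residuals from the residual of that row leaves a constant in $\kappa^{-1}\mathbb Z$. Evaluation at $\xi$ bounds its modulus by $(1+nG)\delta<1/G$, so it is zero.

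Changing only the coordinates of $\xi$ in $J$, we therefore obtain a solution $\xi'$ of Eq. (3.7) with $\|\xi'-\xi\|_\infty\le nG\delta$. There is also a solution vanishing outside $J$, and its entries lie in $\kappa^{-1}\mathbb Z$. By the form of Eq. (3.7), the derivative of $h$ along the affine solution set vanishes. Thus $h$ is constant on that set, and $h(\xi')\in\kappa^{-2}\mathbb Z$.

Now expand $h$ at $\xi$. For $b\in B$, the first-order term has modulus
$$\xi_b|\partial_bh(\xi)|\le\xi_b^{1/2}\delta^{3/2}\le\delta^2.$$
For $b\notin B$, it has modulus at most $nG\delta^2$. Using Eq. (3.6),
$$
|h(\xi')-\theta|\le n^2G\delta^2+H(nG\delta)^2\le Z\delta^2<\theta .
$$
Hence $0<h(\xi')<2\theta<\kappa^{-2}$, a contradiction.

(2) Let $S$ be the set of values of $h$ at points of the cube satisfying Eq. (3.5). We claim that $\inf S>0$. Put $\tilde h(u)=h(u_1^2,u_2^2,\dots)$. At $u=\sqrt\xi$, Eq. (3.5) gives $\|\nabla\tilde h\|_2\le2\sqrt{nM}\,\tilde h$. If $\inf S=0$, such points accumulate at a zero of $\tilde h$, contradicting Eq. (2.2).

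As in [8], quantifier elimination makes this effective. We use the following case of [14, Theorem 14.16]. Suppose that a subset of $\mathbb R$ is defined by an existential formula with at most $n$ quantified variables, using integer polynomials of degree at most $2D$ and coefficient bit size at most $\tau$. Then it is defined by a Boolean combination of sign conditions on univariate integer polynomials of bit size $\tau'\le\tau D^{O(n)}$.

This applies to $S$ with $\tau=O(\log(DHM))$. The boundary point $\inf S$ is a nonzero root of one of the resulting nonzero polynomials. Cauchy's root bound gives $\inf S\ge2^{-\tau'-1}$. ∎

We can now prove the main result.

**Theorem 3.5.** *There is an absolute constant $C$ such that the following holds. Put*
$$
T_2=\frac1{64\Lambda d^2W^2\Delta},\qquad T_3=(nW)^{-Cn},\qquad T_D=(2W)^{-D^{Cn}}\quad(D\ge4).
$$
*If $0<T\le T_D$, then every stable equilibrium of Eq. (1.2) lies within $1/(4d^2)$ of a local optimum in $\bar{\mathcal X}$, and the rounding procedure returns that optimum. Consequently $T_*(f)\ge T_D$.*

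*Proof.* Let $\bar y$ be stable and $\varepsilon=\operatorname{dist}_\infty(\bar y,\bar{\mathcal X})$. By Propositions 2.1 and 3.2, it suffices to prove $\varepsilon\le1/(4d^2)$ and $T+2L\varepsilon\le\mathsf g$.

Let $D=2$. Then $L\le W\Delta$. The values of $\Phi_a$ on $\bar{\mathcal X}$ lie in $\Lambda^{-1}\mathbb Z$, so $\mathsf g\ge1/\Lambda$. Since $\Lambda\ge d(d-1)\ge d^2/2$, Proposition 3.3 gives
$$
\varepsilon\le\frac1{8\Lambda W\Delta}\le\frac1{4d^2},\qquad T+2L\varepsilon\le\frac1{2\Lambda}.
$$

Let $D\ge3$, and put
$$H=(n+1)^{2D}W,\qquad K=2^{n+2}d^3H,\qquad M=4K^3.$$
The polynomial $f$ has at most $(n+1)^D$ monomials, and eliminating the leaders multiplies $\|f\|_1$ by at most $d^D$. Hence $L\le H$ and $\|h_a\|_1\le H$. At a point of $\bar{\mathcal X}$, the product of the support sizes is a common denominator of the $\Phi_a$. Thus $\mathsf g\ge2^{-n}$.

Suppose that $\bar y$ is not $1/K$-separated. Then some nonleader has $\bar y_a>1/K$ and $\bar y_{o(a)}-\bar y_a>1/K$. Eq. (3.1) gives $T/K\le h_a\le KT$, and Eq. (3.3) gives
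$$\bar y_b(\partial_bh_a)^2\le4KT^2\le Mh_a^2\quad\text{for all nonleaders }b.$$
Proposition 3.4 now bounds $T\ge h_a/K$ from below. The bound is $(nW)^{-O(n)}$ for $D=3$. In general it is $(2W)^{-D^{O(n)}}$, because $\ln(HM)=O(nD+\ln W)$. For large $C$ this contradicts $T\le T_D$.

So $\bar y$ is $1/K$-separated, and $\varepsilon\le d/K=2^{-n}/(4d^2H)$. For large $C$ we also have $T\le1/K$. Therefore $T+2L\varepsilon\le2^{-n}\le\mathsf g$. ∎

**Remark 3.6.** Stability cannot be omitted. For $\varphi=(3w_1-1)(3w_2-1)$, Eq. (2.3) has symmetric solutions tending to $(1/3,1/3)$, which stay away from $\bar{\mathcal X}$. In the annealing scheme of [1], each stage starts at the previous equilibrium, which may lie in the exceptional null set. An arbitrarily small, absolutely continuous perturbation within $\mathcal Y$ before the last stage avoids that set with probability one.

To show sharpness we use instances with $d=2$. Call an equilibrium a *trap* if it is strictly stable and lies at distance less than $1/6$ from a point $\hat y\in\bar{\mathcal X}$ that is not a local optimum. The rounding procedure then returns $\hat y$. Distinct points of $\bar{\mathcal X}$ are at least $1/2$ apart, so a trap is more than $1/3$ away from every local optimum. By Proposition 2.1, a trap at temperature $T$ implies $T_*(f)\le T$.

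## 4 Application to MAX-$k$-CUT

In MAX-$k$-CUT each vertex $u$ has a block $x^{(u)}$ of size $k$. Up to a constant, $f$ is the weighted sum of $x^{(u)}\cdot x^{(v)}$ over the edges. For integer weights of modulus at most $W$ and maximum degree $\Delta$, Theorem 3.5 gives
$$
T_*(f)\ge\frac1{64\operatorname{lcm}(1,\dots,k)\,k^2W^2\Delta},
$$
whatever the number of vertices. For unweighted MAX-CUT this is $1/(512\Delta)$. The following graphs show that the order is correct.

**Proposition 4.1.** *Consider unweighted MAX-CUT on a clique of $s$ vertices completely joined to an independent set of $b$ vertices. Let $s$ be sufficiently large.*

1. *If $b=s-2$ and $T=2/s=4/(\Delta+3)$, there is a trap whose distance from $\bar{\mathcal X}$ is at least $T/4$.*
2. *If $b=s-1$ and $2e^{3-s}\le T\le1/8$, there is a strictly stable equilibrium for which no $\hat y\in\bar{\mathcal X}$ satisfies Eq. (1.3).*

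*Proof.* In both cases $T\le1/8$. Use Eq. (2.4) with $\varphi=\frac12\sum_{uv}z_uz_v$, summed over the edges. We look for an equilibrium equal to $\mu$ on the clique and $-\nu$ on the independent set. The equations are
$$
\nu=\tanh\frac{s\mu}{2T},\qquad \psi(\mu):=2T\operatorname{artanh}\mu+(s-1)\mu-b\nu=0 .
$$
For $\mu\ge1-T$ we have $1-\nu\le2e^{-s/(2T)}\le T/s^2$. Hence
$$
\psi(1-T)\le T\ln(2/T)+(s-1-b)-(s-2)T,
$$
which is negative in both cases. Since $\psi(\mu)\to\infty$ as $\mu\to1$, there is a root $\mu\in(1-T,1)$.

Split a tangent vector into its clique part $\zeta'$ and its independent part $\zeta''$, with entry sums $S_1$ and $S_2$. The value of $Q$ is
$$
\frac{S_1^2}2+S_1S_2+\Big(\frac T{1-\mu^2}-\frac12\Big)\|\zeta'\|_2^2+\frac T{1-\nu^2}\|\zeta''\|_2^2 .
$$
The first two terms sum to at least $-S_2^2/2\ge-\frac s2\|\zeta''\|_2^2$. Moreover $1-\mu^2<2T$ and $T/(1-\nu^2)\ge s^2/2$. So the equilibrium is strictly stable. It lies within $T/2$ of the cut $\hat y$ that separates the clique from the independent set.

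In case (1), a clique vertex has $s-1$ uncut edges and $s-2$ cut edges, so $\hat y$ is not a local optimum. Also $\psi(\mu)=0$ gives $(s-1)\mu\le s-2$, whence $(1-\mu)/2\ge T/4$.

In case (2), the two choices of a clique vertex are tied at $\hat y$, so $\hat y$ lacks the hardmax property. By [1, Proposition 3.3], it cannot satisfy Eq. (1.3). Every other point of $\bar{\mathcal X}$ violates $d\varepsilon<1/2$. ∎

Part (1) also shows that the linear dependence on $T$ in Proposition 3.3 is optimal. In part (2), Theorem 3.5 guarantees a local optimum as soon as $T\le1/(512\Delta)$, although Eq. (1.3) fails down to $T=2e^{2-\Delta/2}$. In particular, the hardmax property cannot be added to the quadratic case of that theorem.

## 5 Application to cubic and quartic objective functions

We now construct traps at very low temperatures. In both constructions, the gradient of $f$ at a prescribed point balances the entropy term, while its Hessian is too small to destroy stability.

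### 5.1 Cubic objective functions

**Proposition 5.1.** *For all integers $q\ge4$ and $K\ge20$, there is an instance with $d=2$, $D=3$, $n=6K$ and $W=6q^3$ that has a trap at $T=15Kq^{2-K/2}$.*

*Proof.* Use Eq. (2.4), with $m=3K$ variables arranged as $z=(u^1,u^2,u^3)$, where $u^\gamma\in\mathbb R^K$. With the convention $u_0=v_0=1$, define for $1\le i,s\le K$
$$
g_i(u)=qu_i-u_{i-1},\qquad R_s(u,v)=\sum_{i=0}^su_iv_{s-i}-q\sum_{i=1}^su_iv_{s+1-i}.
$$
Let $u_i^*=q^{-i}$ and $z^*=(u^*,u^*,u^*)$. The polynomial $R_s$ is symmetric in $u$ and $v$, and $\partial R_s/\partial u_i=-g_{s+1-i}(v)$ for $1\le i\le s$. Therefore
$$
g_i(u^*)=0,\qquad R_s(u^*,u^*)=q^{-s},\qquad\nabla R_s(u^*,u^*)=0. \tag{5.1}
$$

Define $\beta_{K+1}=0$ and $q\beta_i-\beta_{i+1}=T\operatorname{artanh}(q^{-i})$. Since $T<1$, backward induction gives $0<\beta_i<1$ for $i\le K$. Let $b_{is}\in\{0,\dots,q-1\}$ be the $s$-th base-$q$ digit of $\beta_i$. With superscripts taken modulo $3$, set
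$$
\varphi(z)=-\sum_{\gamma=1}^3\sum_{i,s=1}^Kb_{is}\,g_i(u^\gamma)\,R_s(u^{\gamma+1},u^{\gamma+2}).
$$
This polynomial is multilinear, and its coefficients have modulus at most $3q(q+1)^2\le W$. Replacing each $z_j$ by the difference of the two variables of its block gives $f$, with the same coefficient bound.

By Eq. (5.1) and the choice of digits,
$$
\nabla^2\varphi(z^*)=0,\qquad \Big|\frac{\partial\varphi}{\partial u_i^\gamma}(z^*)+T\operatorname{artanh}(q^{-i})\Big|\le q^{1-K}.
$$
Put $\rho=T/(2m^2W)$. On the cube $\|z-z^*\|_\infty\le\rho$, the absolute row sums of $\nabla^2\varphi$ are at most $m^2W\rho=T/2$. Thus $\Psi(z)=-\tanh(\nabla\varphi(z)/T)$ is $1/2$-Lipschitz there. Since $T^2\ge216K^2q^{4-K}$,
$$\|\Psi(z^*)-z^*\|_\infty\le q^{1-K}/T\le\rho/2.$$
Hence $\Psi$ is a contraction of the cube and has a fixed point $\bar z$. At $\bar z$, the matrix in Eq. (2.4) has all eigenvalues at least $T/2$.

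Finally, $\|\bar z\|_\infty\le1/4+\rho<1/3$. So the equilibrium is at distance less than $1/6$ from the point of $\bar{\mathcal X}$ given by $z=0$. There we have $\partial\varphi/\partial u_s^\gamma=2b_{1s}$. Since $\beta_1\ge Tq^{-2}>q^{-K}$, some $b_{1s}$ with $s\le K$ is nonzero. Thus $z=0$ is not a local optimum. ∎

### 5.2 Quartic objective functions

Repeated squaring is a familiar source of doubly exponential scales in equilibrium problems [15]. Here each auxiliary variable must also satisfy the exponential equation (2.3). We therefore use only values of the form $\omega(t^a)$, where $\omega(s)=s/(1+s)$, and replace squaring by an exact quadratic relation among them. Define
$$
\Gamma=w_1^2-w_2+w_4+2w_1w_2-3w_1w_3-w_1w_4+2w_2w_3-2w_2w_4+w_3w_4 .
$$
At $w_i=\omega(s^i)$ with $0<s<1$, we have
$$
\Gamma=0,\qquad\nabla\Gamma=\big(2s+O(s^2),\,-1+O(s),\,O(s),\,O(1)\big). \tag{5.2}
$$
The gradient estimate is immediate. To check the identity, put
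$$B(\lambda,\beta,\chi,\alpha)=\lambda(\beta-\alpha)+\alpha(1-2\beta)-\chi(1-\alpha-\beta).$$
Evaluate at $(\omega(v),\omega(u),\omega(uv),\omega(uv^2))$ and multiply by $(1+u)(1+uv^2)$. The three terms become $uv(1-v)$, $uv^2(1-u)$ and $-uv(1-uv)$, which sum to zero. Now use
$$\Gamma=B(w_1,w_1,w_2,w_3)+B(w_1,w_2,w_3,w_4),$$
with $(u,v)=(s,s)$ in the first summand and $(u,v)=(s^2,s)$ in the second.

**Proposition 5.2.** *Let $k$ be sufficiently large, $N=2^{k+1}$, and $q\ge N^3$ an integer. There is an instance with $d=2$, $D=4$, $n\le40k$ and $W=q^4$ that has a trap at some $T\le q^{-2^k}$.*

*Proof.* All implied constants are absolute. Let $\mathcal P=\{1,2,4,\dots,N/4\}$ and
$$\mathcal A=\bigcup_{a\in\mathcal P}\{a,\,2a,\,3a,\,4a,\,N-2a\}.$$
Then $|\mathcal A|\le5k$, and $\mathcal A$ contains $1$, $N/2$ and $N$. In variables $(w_a)_{a\in\mathcal A}$, write $\Gamma_a=\Gamma(w_a,w_{2a},w_{3a},w_{4a})$ and define
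$$
\ell=q\sum_{a\in\mathcal A}aw_a-1,\qquad R=w_{N/2}^2+\sum_{a\in\mathcal P}\frac N{2a}\,w_{N-2a}\Gamma_a-Nw_N\ell,\qquad P=R\ell .
$$
The polynomial $P$ has degree at most $4$, integer coefficients, and $\|P\|_1=O(q^2N^5)$.

First we choose the point. By continuity, there is $t\in(0,1)$ such that $w_a^*=\omega(t^a)$ satisfies $\ell(w^*)=0$. Since $q\omega(t)\le1$, we have $t\le2/q$, and then $qt=1+O(t)$. By Eq. (5.2),
$$R(w^*)=\omega(t^{N/2})^2\in[t^N/4,\,t^N].$$

Next we estimate $\nabla R(w^*)$. Measure vectors, including error terms, in the norm $\|g\|_t=(\sum_at^ag_a^2)^{1/2}$. Put $\epsilon_a=t^{-a}e_a$, so that $\|\epsilon_a\|_t=t^{-a/2}$. At $w^*$, the definition of $\ell$ and Eq. (5.2) give
$$
\nabla\ell=\epsilon_1+O(1),\qquad \nabla\Gamma_a=t^{2a}\big(2\epsilon_a-\epsilon_{2a}+O(1)\big).
$$
Both $\ell$ and $\Gamma_a$ vanish at $w^*$, and $w_b^*=t^b(1+O(t^{N/2}))$ for $b\ge N/2$. The product rule therefore yields
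$$
\begin{aligned}
\nabla(w_{N/2}^2)&=t^N\big(2\epsilon_{N/2}+O(1)\big),\\
\nabla(w_{N-2a}\Gamma_a)&=t^N\big(2\epsilon_a-\epsilon_{2a}+O(1)\big),\\
\nabla(w_N\ell)&=t^N\big(\epsilon_1+O(1)\big).
\end{aligned}
$$
The sum $\sum_{a\in\mathcal P}\frac N{2a}(2\epsilon_a-\epsilon_{2a})$ telescopes to $N\epsilon_1-2\epsilon_{N/2}$. All main terms of $\nabla R$ cancel, and we obtain
$$
\|\nabla R\|_t=O(Nt^N),\qquad\|\nabla\ell\|_t=O(t^{-1/2}). \tag{5.3}
$$
Since $\ell(w^*)=0$, at $w^*$ we also have
$$
\nabla P=R\,\nabla\ell,\qquad\nabla^2P=\nabla R\,\nabla\ell^\top+\nabla\ell\,\nabla R^\top. \tag{5.4}
$$

To obtain a multilinear objective, take four copies $w^1,\dots,w^4$ of the variables. Replace each monomial $w_{a_1}\cdots w_{a_r}$ of $P$ by
$$\sum_{\pi\in S_4}w_{a_1}^{\pi(1)}\cdots w_{a_r}^{\pi(r)},$$
and call the result $\varphi$. It is symmetric in the copies, affine in each, and equal to $24P$ when the copies coincide. Hence, at such points, its gradient in one copy is $6\nabla P$, its off-diagonal Hessian blocks are $2\nabla^2P$, and its diagonal blocks vanish. Regard each $w_a^\gamma$ as the first entry of a block of size two. This gives an instance with $n\le40k$ and, for large $k$, coefficients of modulus at most $q^4$.

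Set
$$T=\frac{6qR(w^*)}{\ln(1/t)}\le6q\,(2/q)^N\le q^{-N/2}.$$
At $(w^*,w^*,w^*,w^*)$, Eq. (5.4) gives $\partial\varphi/\partial w_a^\gamma=Ta\ln(1/t)$. Since $w_a^*/(1-w_a^*)=t^a$, this point solves Eq. (2.3) exactly.

For a tangent vector $\zeta$, put $\|\zeta\|_*^2=\sum_{\gamma,a}t^{-a}(\zeta_a^\gamma)^2$. The entropy part of $Q$ is at least $T\|\zeta\|_*^2$. By Eqs. (5.3) and (5.4), and because $T$ has order $t^{N-1}/\ln(1/t)$,
$$
|\zeta^\top\nabla^2\varphi\,\zeta|=O(Nt^{N-1/2})\,\|\zeta\|_*^2=O\big(N\sqrt t\,\ln(1/t)\big)\,T\|\zeta\|_*^2 .
$$
As $N\le(2/t)^{1/3}$, the factor $N\sqrt t\ln(1/t)$ tends to $0$ when $k\to\infty$, uniformly in $q$. So the equilibrium is strictly stable for large $k$.

The equilibrium lies within $t<1/6$ of the Boolean point $w=0$. The linear part of $P$ is $-Nw_N$, so $\partial\varphi/\partial w_N^\gamma(0)=-6N<0$. That point is therefore not a local optimum. ∎

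### 5.3 Worst-case thresholds

Let $\mathcal T_D(n,W)$ be the infimum of $T_*(f)$ over instances with at most $n$ variables, degree at most $D$, and integer coefficients of modulus at most $W$.

**Theorem 5.3.** *For all sufficiently large $n$,*
$$
\begin{aligned}
\mathcal T_3(n,W)&=W^{-\Theta(n)}&&\text{if }W\ge n,\\
\mathcal T_D(n,W)&=W^{-2^{\Theta(n)}}&&\text{if }W\ge2^n\text{ and }D\ge4\text{ is fixed}.
\end{aligned}
$$
*The same estimates hold if only instances with $d=2$ are allowed.*

*Proof.* The lower bounds follow from Theorem 3.5. For $W\ge384$, Proposition 5.1 with $K=\lfloor n/6\rfloor$ and $q=\lfloor(W/6)^{1/3}\rfloor$ gives $\mathcal T_3(n,W)\le W^{-cn}$.

For $W\ge2^n$, take $k=\lfloor n/40\rfloor$ and $q=\lfloor W^{1/4}\rfloor$. Then $q\ge2^{10k}\ge2^{3k+3}$, so Proposition 5.2 gives $\mathcal T_D(n,W)\le W^{-2^{cn}}$. ∎

## 6 Conclusion and discussion

For every integer MCPP instance, a condition on the temperature alone makes the ODE approach yield a local optimum from almost every initial point. With bounded block sizes, the required temperature is polynomially small in degree two, exponentially small in degree three, and doubly exponentially small from degree four on.

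Several questions remain. The quartic examples use coefficients with $\Omega(n)$ bits, and we do not know whether bounded coefficients can force a doubly exponential threshold. The quadratic threshold has the right order in $\Delta$, but we do not claim that its dependence on $W$ and $d$ is optimal. The traps of Section 5 occur at specially chosen temperatures and may have small basins, so a guarantee holding only with high probability could allow higher temperatures. Finally, our results concern exact limits of Eq. (1.2) and do not bound the time needed to approach them.

## References

[1] S. Shao and Y. Wu, An ODE approach to multiple choice polynomial programming, arXiv:2212.06371, 2022.

[2] C. Peterson and B. Söderberg, A new method for mapping optimization problems onto neural networks, *Int. J. Neural Syst.* 1 (1989), 3–22.

[3] R. D. McKelvey and T. R. Palfrey, Quantal response equilibria for normal form games, *Games Econ. Behav.* 10 (1995), 6–38.

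[4] M. Vidyasagar, Minimum-seeking properties of analog neural networks with multilinear objective functions, *IEEE Trans. Automat. Control* 40 (1995), 1359–1375.

[5] B. Swenson and H. V. Poor, Smooth fictitious play in $N\times2$ potential games, arXiv:1912.00251, 2019.

[6] T. Wang, Sharp spectral thresholds for logit fixed points, arXiv:2605.15651, 2026.

[7] D. Banerjee, S. Mahapatra and K. N. Chaudhury, Local-minima-preserving continuous relaxation of Ising problems, arXiv:2606.30333, 2026.

[8] K. Etessami, K. A. Hansen, P. B. Miltersen and T. B. Sørensen, The complexity of approximating a trembling hand perfect equilibrium of a multi-player game in strategic form, arXiv:1408.1017, 2014.

[9] I. Anagnostides, M.-F. Balcan, K. Fragkia, T. Sandholm, E. Tewolde and B. H. Zhang, The complexity of equilibrium refinements in potential games, arXiv:2511.03968, 2025, Appendix C.2.

[10] J. Hofbauer and W. H. Sandholm, On the global convergence of stochastic fictitious play, *Econometrica* 70 (2002), 2265–2294.

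[11] S. Łojasiewicz, Une propriété topologique des sous-ensembles analytiques réels, in *Les Équations aux Dérivées Partielles*, CNRS, Paris, 1963, 87–89.

[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, *Math. Program.* 176 (2019), 311–337; arXiv:1710.07406.

[13] R. Kleinberg, G. Piliouras and É. Tardos, Multiplicative updates outperform generic no-regret learning in congestion games, *Proc. STOC* 2009, 533–542.

[14] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[15] K. Etessami and M. Yannakakis, On the complexity of Nash equilibria and other fixed points, *SIAM J. Comput.* 39 (2010), 2531–2597.
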